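\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Learning Bounds for Explicit Fourier Features:\\
$O(s\log M_0)$ Random Samples Recover Every $s$-Sparse Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

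\begin{document}
\maketitle

\begin{abstract}
Greedy selection of explicit kernel features succeeds when the empirical risk is strongly convex along sparse directions. We determine how many samples this takes for periodic shift-invariant kernels, whose features are complex exponentials. For any $M_0$ candidate frequencies in any dimension, and for the discrete Fourier transform of any length $M_0$, we prove that $O(s\log M_0)$ uniformly random samples give strong convexity along all approximately $s$-sparse directions. One sample of this size therefore allows stable recovery of all $s$-sparse signals by $\ell_1$-minimization, as Rudelson and Vershynin conjectured. It also lets a greedy method reach excess risk $O(\sigma^2s\log M_0/N)$ from $N$ samples with $17s$ features. The sample size is optimal up to a constant for $s\le M_0^{0.99}$. Earlier analyses also apply to Walsh features, for which an extra factor $\log s$ is necessary. Ours rests on a new entropy bound for the peaks of trigonometric polynomials, which is false for Walsh features.
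\end{abstract}

\section{Introduction}
An explicit feature map replaces a kernel machine by a linear model, and a greedy rule can keep that model small. Shahrampour and Tarokh \cite{ST} analyzed such a rule for $M_0$ candidate features drawn from several kernels. Their bound assumes that the empirical risk is strongly convex. When there are more candidates than samples, the unregularized risk can be strongly convex only along restricted directions. The basic statistical question is how many random samples are needed for this to hold along all $s$-sparse directions.

For periodic shift-invariant kernels the features are complex exponentials, and the question is one of the original problems of compressed sensing. Cand\`es, Romberg and Tao \cite{CRT} showed that $O(s\log M_0)$ random Fourier samples recover one fixed $s$-sparse signal. For recovery of all such signals from the same sample, Cand\`es and Tao \cite{CT} needed $O(s\log^6M_0)$ samples, and Rudelson and Vershynin \cite{RV} conjectured that $O(s\log M_0)$ suffice. Later papers lowered the number of logarithms \cite{CGV,Bou,HR,BIK}. Their arguments apply equally to the Walsh--Hadamard matrix, which requires order $s\log s\log(M_0/s)$ samples \cite{BLLMR}. A proof of the conjecture must therefore use a property that exponentials have and Walsh functions lack.

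We prove the conjecture. Theorem \ref{main} shows that $O(s\log M_0)$ samples give restricted strong convexity, with a constant arbitrarily close to one. It covers cyclic groups of every order and arbitrary sets of $M_0$ integer frequencies on a torus. There is no dependence on the input dimension or on the size of the frequencies. Uniform stable recovery and a fast learning rate for greedy selection follow by standard arguments.

The property we use is extrapolation. Two sparse exponential sums that are close on a long arithmetic progression remain close on one twice as long. This lets us count the solutions of a certain nonlinear equation one scale at a time. We then show that the peaks of any polynomial with small $\ell_1$ norm are reproduced by a solution of such an equation, and that the equation has a short description. Section \ref{RL} discusses earlier work, and the supplementary material contains all proofs.

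\section{Problem Formulation}
\paragraph{Preliminaries:} We write $\T=\R/\Z$, $\Z_q=\Z/q\Z$ and $e(z)=\exp(2\pi\mathrm iz)$. Norms of functions on the input space $\Xc$, and the measure $|A|$ of a set $A\subseteq\Xc$, refer to the uniform probability measure. Norms of coefficient vectors are unnormalized. The letters $C,c$ denote positive absolute constants that may change between occurrences, also in exponents. For $h>0$ and $z\in\C$, let
\[
J_h(z)=z\,(1-h/|z|)_+,\qquad \clip_h(z)=z-J_h(z).
\]
Both maps are $1$-Lipschitz. They act pointwise on functions and on vectors.

\subsection{Supervised Learning with Explicit Fourier Features}
A continuous periodic shift-invariant kernel has an expansion $\sum_\xi\kappa_\xi\chi_\xi(t)\overline{\chi_\xi(t')}$ with $\kappa_\xi\ge0$ and exponentials $\chi_\xi$. After rescaling, candidate features from any number of such kernels form a finite set $\{\chi_\xi:\xi\in\Lambda\}$. Let $M_0=|\Lambda|\ge2$, and write
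\[
f_\theta=\sum_{\xi\in\Lambda}\theta_\xi\chi_\xi,\qquad \widehat\psi(\xi)=\E\big[\psi\,\overline{\chi_\xi}\big]\quad(\xi\in\Lambda).
\]
Given data $(t_n,y_n)_{n=1}^N$, put $\norm{f}_N^2=\frac1N\sum_n|f(t_n)|^2$. The true and empirical risks are $R(\theta)=\E|f_\theta(t)-y|^2$ and $\widehat R(\theta)=\frac1N\sum_n|f_\theta(t_n)-y_n|^2$.

\begin{definition}(restricted strong convexity)
The sample is $(s,\mu)$-strongly convex if $\norm{f_\theta}_N^2\ge\mu\norm{\theta}_2^2$ for all $\theta\in\C^\Lambda$ with $\norm{\theta}_1\le\sqrt s\,\norm{\theta}_2$.
\end{definition}
The vectors in this definition include all $s$-sparse ones.

\subsection{Greedy Approximation with Replacement}
We use fully corrective greedy selection with replacement steps \cite{SSZ,JTD}. It adds the feature most correlated with the residual, as in \cite{ST}, and drops the feature with the smallest coefficient.

\begin{algorithm}[h!]
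\caption{Greedy approximation with replacement}\label{alg}
{\bf Initialize:} any $I\subset\Lambda$ with $|I|=M<M_0$, and a minimizer $\theta$ of $\widehat R$ supported on $I$.
\begin{algorithmic}[1]
\FOR{$T$ iterations}
\STATE Let $r_\xi=\frac1N\sum_n(y_n-f_\theta(t_n))\overline{\chi_\xi(t_n)}$.
\STATE Let $\xi^+$ maximize $|r_\xi|$ outside $I$, and let $\xi^-$ minimize $|\theta_\xi|$ in $I$.
\STATE Minimize $\widehat R$ on $I\cup\{\xi^+\}\setminus\{\xi^-\}$. Keep the new $I$ and $\theta$ if $\widehat R$ decreases.
\ENDFOR
\end{algorithmic}
{\bf Output:} $\widehat\theta=\theta$.
\end{algorithm}

\section{Theoretical Guarantees}
We first measure how many different patterns of peaks a polynomial can have.

\begin{definition}(metric entropy)
$\Hc(S,r)$ is the logarithm of the least number of balls of radius $r$ that cover $S$. Unless stated otherwise, the norm is the $2$-norm.
\end{definition}

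\begin{lemma}\label{peaks}
There are absolute constants $Q$ and $\varepsilon_0>0$ with the following property. For every prime $p$, the full set of characters of $\Z_p$, all $d,\alpha>0$ and all $0<\varepsilon\le\varepsilon_0$,
\[
\Hc\Big(\big\{J_1(f_x):\norm{x}_1^2\le d,\ \norm{x}_2^2\le\alpha\big\},\ \varepsilon\sqrt\alpha\Big)\le\varepsilon^{-Q}\,d\log p .
\]
\end{lemma}
Maurey's sampling method gives this bound with an extra factor $\log(1/\alpha)$. For Walsh functions that factor cannot be removed, as the indicator functions of subspaces show.

\begin{assumption}\label{A}
The inputs $t_1,\dots,t_N$ are independent and uniform on $\Xc$, and one of the following holds.
\begin{itemize}
\item[(a)] $\Xc=\Lambda=\Z_q$ for an integer $q=M_0$, and $\chi_\xi(t)=e(\xi t/q)$.
\item[(b)] $\Xc=\T^D$, $\Lambda$ is any set of $M_0$ points of $\Z^D$, and $\chi_\xi(t)=e(\inn{\xi,t})$.
\end{itemize}
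\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let $s\ge1$ and $\varepsilon,\delta\in(0,\frac12]$. If
\[
N\ge\varepsilon^{-C}\,s\log(M_0/\delta),
\]
then the sample is $(s,1-\varepsilon)$-strongly convex with probability at least $1-\delta$.
\end{theorem}

The first corollary is the statement conjectured in \cite{RV}, together with stability.

\begin{corollary}\label{bp}
Let Assumption \ref{A} hold, let $s$ be a positive integer, and let $N\ge Cs\log(M_0/\delta)$. With probability at least $1-\delta$, the following holds for all $\theta^\star\in\C^\Lambda$, all $\eta\ge0$ and all labels with $\widehat R(\theta^\star)\le\eta^2$. Every minimizer $\widehat\theta$ of $\norm{\theta}_1$ subject to $\widehat R(\theta)\le\eta^2$ satisfies
\[
\norm{\widehat\theta-\theta^\star}_2\le\frac1{\sqrt s}\min_{\norm{\theta}_0\le s}\norm{\theta-\theta^\star}_1+8\eta .
\]
\end{corollary}

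\begin{corollary}\label{greedy}
Under the same hypotheses, run Algorithm \ref{alg} with $M=17s<M_0$. With probability at least $1-\delta$, for all labels, all $\eta>0$ and all $T\ge4s\log(\widehat R(0)/\eta)$,
\[
\widehat R(\widehat\theta)\le\min_{\norm{\theta}_0\le s}\widehat R(\theta)+\eta .
\]
Suppose also that $y_n=f_{\theta^\star}(t_n)+\nu_n$, with $\theta^\star$ $s$-sparse and with independent centered $\sigma$-subgaussian noise that is independent of the inputs. Then, with probability at least $1-2\delta$,
\[
R(\widehat\theta)-R(\theta^\star)\le C\,\frac{\sigma^2s\log(M_0/\delta)}{N}+4\eta .
\]
\end{corollary}

\begin{remark}
The order $s\log M_0$ is optimal for $C\le s\le M_0^{0.99}$. By the Garnaev--Gluskin theorem \cite{GG}, the kernel of any $N\le cs\log(M_0/s)$ linear measurements contains a vector $\theta\ne0$ with $\norm{\theta}_1\le\sqrt s\norm{\theta}_2$.
\end{remark}
\begin{remark}
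Theorem \ref{main} is the lower half of the restricted isometry property, on a set larger than the sparse vectors. The recovery and learning guarantees need only this half. We do not prove the upper half at this sample size. The constants are large and have not been optimized.
\end{remark}

\section{Related Literature}\label{RL}
{\bf Explicit features and greedy approximation:} The bound in \cite{ST} assumes global strong convexity and has estimation error of order $N^{-1/2}$. It builds on Shalev-Shwartz, Srebro and Zhang \cite{SSZ}, who also studied replacement steps (see also \cite{JTD}). The optimization argument for Corollary \ref{greedy} follows these papers. Our contribution is to prove the convexity they need, for Fourier features, at the optimal sample size.

{\bf Random Fourier measurements:} After \cite{CT,RV}, the sufficient number of samples was lowered to $O(s\log^3s\log M_0)$ by Cheraghchi, Guruswami and Velingker \cite{CGV}, to $O(s\log s\log^2M_0)$ by Bourgain \cite{Bou}, and to $O(s\log^2s\log M_0)$ by Haviv and Regev \cite{HR}. The closest work is the recent entropic descent argument of Burstein, Iosevich and Krause \cite{BIK} for flat orthogonal transforms. These results give two-sided restricted isometry. They all cover the Walsh--Hadamard matrix, so the lower bound of B\l{}asiok et al.\ \cite{BLLMR} keeps them from reaching $s\log M_0$. From \cite{Bou,HR} we borrow the decomposition of a polynomial by height. From \cite{BIK} we borrow the use of one relative entropy budget for corrections at all heights.

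{\bf Cyclic versus binary groups:} Green \cite{Green} found a similar logarithmic gap between the clique numbers of random Cayley sum graphs on $\Z_q$ and on $\Z_2^n$, by counting sets with small sumset. Lemma \ref{peaks} is a counting statement of that kind, but its proof uses no Freiman-type theorem. Separating frequencies by a random dilation and then locating them digit by digit is standard in sparse Fourier transform algorithms \cite{GMS,HIKP}.

{\bf Covering numbers and sparsification:} We use Maurey's method \cite{Pisier} and the derivation of covering numbers from mistake bounds \cite{Zhang}. Our Newton iteration selects a few frequencies with a theorem of Cohen, Nelson and Woodruff \cite{CNW}, which extends \cite{BSS}. Sparsifying on top of a fixed quadratic form appears in \cite{KMST}.

{\small
\begin{thebibliography}{99}
\bibitem{ST} S. Shahrampour and V. Tarokh. Learning bounds for greedy approximation with explicit feature maps from multiple kernels. NeurIPS, 2018.
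\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory, 2006.
\bibitem{CT} E. Cand\`es and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? IEEE Trans. Inform. Theory, 2006.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.
\bibitem{CGV} M. Cheraghchi, V. Guruswami and A. Velingker. Restricted isometry of Fourier matrices and list decodability of random linear codes. SIAM J. Comput., 2013.
\bibitem{Bou} J. Bourgain. An improved estimate in the restricted isometry problem. Geometric Aspects of Functional Analysis, 2014.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
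\bibitem{BLLMR} J. B\l{}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS, 2019.
\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.
\bibitem{JTD} P. Jain, A. Tewari and I. Dhillon. Orthogonal matching pursuit with replacement. NIPS, 2011.
\bibitem{GG} A. Garnaev and E. Gluskin. The widths of a Euclidean ball. Dokl. Akad. Nauk SSSR, 1984.
\bibitem{Green} B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. Combinatorica, 2005.
\bibitem{GMS} A. Gilbert, S. Muthukrishnan and M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. SPIE Wavelets XI, 2005.
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. STOC, 2012.
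\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--81.
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
\bibitem{CNW} M. Cohen, J. Nelson and D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
\bibitem{KMST} A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. STOC, 2010.
\end{thebibliography}
}

\newpage
\section*{Supplementary Material}
We say that an object is \emph{described at cost $\ell$} if it belongs to a list of at most $e^\ell$ objects. The list may depend only on fixed parameters and on objects described earlier. Costs add, and a described object is called \emph{known}. Complex spaces are treated as real Hilbert spaces when we take gradients or traces. Other notation is local to each proof. We use four standard results.

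\begin{itemize}
\item \emph{Maurey.} If $\norm{x}_1\le a$, sampling $n$ terms gives a random polynomial $u$, of cost $Cn\log M_0$, with $\E|u(t)-f_x(t)|^2\le Ca^2/n$ for every $t$.
\item \emph{Sudakov.} The image of the unit ball under a finite-rank operator $T$ between Hilbert spaces has entropy at most $C\norm{T}_\HS^2/r^2$ at radius $r$.
\item \emph{Large sieve.} If $P$ is a trigonometric polynomial on $\T^3$ of degree at most $2\ell$ in each variable, and the points $\omega_k$ are $1/\ell$-separated, then $\sum_k|P(\omega_k)|^2\le C\ell^3\int|P|^2$.
\item \emph{Row selection} \cite{CNW}. If a real matrix satisfies $\norm{A}^2\le2$ and $\norm{A}_\HS^2\le n$, with $n\ge1$, there is a diagonal $Z\succeq0$ with at most $Cn$ nonzero entries and $\norm{A^\top ZA-A^\top A}\le\frac12$.
\end{itemize}

\begin{lemma}\label{mw}
Let $\nu$ be a probability measure, $|\Phi(t,\omega)|\le1$, and $f(t)=\int G(\omega)\Phi(t,\omega)\,d\nu$. The functions $f$ with $\norm{G}_1\le a$ and $\norm{G}_2\le b$ have entropy at most
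\[
C(a/h)^2\log(2+b/a)\log(2n)
\]
at radius $h$, in the maximum norm over any $n$ given points $t$.
\end{lemma}
\begin{proof}
Split $G$ into four nonnegative parts and pad with uniform mass. This gives $f(t)=2a\,\E_P[\iota\Phi(t,\omega)]$ for a probability measure $P$ on pairs $(\omega,\iota)$ with $\iota\in\{\pm1,\pm\mathrm i\}$. Start from $\tilde P=\nu\times\text{uniform}$, so that $\mathrm{KL}(P\|\tilde P)\le C\log(2+b/a)$. Let $\tilde f$ be the function represented by $\tilde P$.

If $|f(t)-\tilde f(t)|>h$ at one of the points, choose $\iota_0\in\{\pm1,\pm\mathrm i\}$ with $\re\iota_0(f-\tilde f)(t)>h/\sqrt2$. Multiply $\tilde P$ by
\begin{equation}\label{update}
\exp\Big(\frac{h}{4a}\re\big(\iota_0\iota\,\Phi(t,\omega)\big)\Big)
\end{equation}
and normalize. By Hoeffding's lemma, $\mathrm{KL}(P\|\tilde P)$ drops by at least $h^2/(32a^2)$. This bounds the number of updates, and each update has $4n$ possibilities.
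\end{proof}

The next lemma counts approximate fixed points. It is the only step in the proof of Lemma \ref{peaks} that distinguishes $\Z_p$ from $\Z_2^n$.

\begin{lemma}\label{count}
Let $p$ be prime, $K\ge2$, $1\le d\le s\le p$, $\alpha=d/s$ and $\tau=\sqrt{\alpha/s}$. Let $\Theta:\C\to\C$ be $1$-Lipschitz, commute with rotations, and vanish on $\{|z|\le\tau\}$. Fix $w:\Z_p\to\C$. For each $t$, let $\Psi(t,\cdot)$ be $K$-Lipschitz and constant on $\{z:|z+w(t)|\le\frac12\}$. Let $\mathcal F$ be the set of $\beta\in\C^p$ with
\[
\norm{\beta}_2\le K\sqrt\alpha,\qquad
\big|\{|f_{\Theta(\beta)}+w|>\tfrac18\}\big|\le K\alpha,\qquad
\norm{f_\beta-\Psi(\cdot,f_{\Theta(\beta)})}_2\le K\sqrt\alpha/p .
\]
Then $\Hc(\Theta(\mathcal F),\sqrt\alpha/K)\le K^Cd\log p$.
\end{lemma}
\begin{proof}
If $K\ge p^c$, the volume bound $2p\log(3K^2)$ suffices. So assume $K<p^c$ for a small $c$. Replace $\mathcal F$ by a maximal subset whose images under $\Theta$ are $\sqrt\alpha/K$-separated. We must bound its size.

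\emph{Step 1: random windows.} Draw $t_0\in\Z_p$ and $v\in\Z_p^3$ uniformly. Put $t_j=t_0+\inn{j,v}$ for $j\in\Z^3$, and $\omega_\xi=\xi v/p\in\T^3$. Then $\chi_\xi(t_j)=\chi_\xi(t_0)e(\inn{\omega_\xi,j})$. Distances in $\T^3$ are in the maximum norm. For a power of two $\ell$, define
\[
W_\ell=\{j:\norm{j}_\infty<\ell\},\quad L=\ell^3,\quad X=L/s,\quad R=X^{1/100},\quad r=X^{-1/200}.
\]
We use the scales from the first $\ell_0$ with $X\ge K^{C'}$, where $C'$ is a large absolute constant, to the last $\ell_1\le p^{0.4}$. Write $\norm{\cdot}_{W_\ell}$ for the root mean square over $t_j$, $j\in W_\ell$. The points $t_j$ with $j\in W_{2\ell}$ are uniform and pairwise independent.

We also use the probability weight $m(j)=\prod_{i=1}^3\ell^{-1}(1-|j_i|/\ell)_+\le1/L$. Its Fourier transform is
\[
k(\omega)=\prod_{i=1}^3\Big(\frac{\sin\pi\ell\omega_i}{\ell\sin\pi\omega_i}\Big)^2\in[0,1].
\]

Fix $\beta$ and $\ell$. Call $\xi$ \emph{large} if $|\beta_\xi|>\tau X^{-1/10}$. There are at most $K^2sX^{1/5}$ large frequencies. A large $\xi$ is \emph{isolated} if no other large $\xi'$ has $\omega_{\xi'}$ within $4R/\ell$ of $\omega_\xi$, and \emph{crowded} otherwise. Let $n$ be the part of $f_\beta$ on the frequencies that are not large, and put $P(\omega)=\sum_jm(j)n(t_j)e(-\inn{\omega,j})$. Call $\beta$ \emph{good} if the following hold at every scale.
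\begin{itemize}
\item[(G1)] The crowded parts of $f_\beta$ and $f_{\Theta(\beta)}$, and the defect $f_\beta-\Psi(\cdot,f_{\Theta(\beta)})$, have $W_{2\ell}$-norm at most $X^{-1/4}\sqrt\alpha$.
\item[(G2)] $|f_{\Theta(\beta)}+w|>\frac18$ on at most a $2K\alpha$ fraction of $W_{2\ell}$.
\item[(G3)] $L\int|P|^4\le X^{-1/6}\alpha^2/s$.
\end{itemize}
A large frequency is crowded with probability at most $CK^2X^{1/5}R^3/X\le CK^2X^{-3/4}$, and this event depends only on $v$. Averaging over $t_0$ first and using Markov's inequality, (G1) fails with probability at most $CK^4X^{-1/4}$. By Chebyshev's inequality, (G2) fails with probability at most $1/(\alpha L)\le1/X$.

For (G3), expand $L\int|P|^4$ over quadruples $(j,j+a,j+b,j+a+b)$ of indices.
\begin{itemize}
\item If $a,b$ are linearly independent, they are also independent modulo $p$, because $\ell\le p^{0.4}$. The product of the four values of $n$, two of them conjugated, then has mean $\norm{\widehat n}_4^4$. These terms have total mean at most $\norm{\widehat n}_4^4\le K^2X^{-1/5}\alpha^2/s$.
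\item There are at most $CL$ dependent pairs $(a,b)\ne(0,0)$, as one sees by summing over primitive directions. For each, pairwise independence and Cauchy--Schwarz bound the mean of the product by $\norm{n}_2^4$. Their total mean is at most $CK^4\alpha^2/L$.
\item The terms with $a=b=0$ sum to at most $(\sum_jm(j)|n(t_j)|^2)^2/L$. This is at most $X^{1/2}\alpha^2/L$, except with probability $K^2X^{-1/4}$.
\end{itemize}
The first two groups have a nonnegative sum, since $\int|P|^4\ge(\int|P|^2)^2$. So Markov's inequality applies, and (G3) fails with probability at most $CK^4X^{-1/30}$.

These probabilities sum over the scales to at most $1/4$. Also, with probability $1-O(p^{-0.16})$, all $p$ points $\omega_\xi$ are more than $4R/\ell$ apart at $\ell=\ell_1$. Fix $(t_0,v)$ for which this separation holds and at least half of $\mathcal F$ is good. Discard the other members.

\emph{Step 2: matching frequencies.} Suppose two good members satisfy
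\begin{equation}\label{close}
\norm{f_\beta-f_{\beta'}}_{W_\ell}\le r\sqrt\alpha .
\end{equation}
Pair an isolated frequency of $\beta$ with an isolated frequency of $\beta'$ if their positions $\omega,\omega'$ are within $R/\ell$. Each has at most one partner. Give every unpaired one a partner with coefficient zero at the same position. Let $a,a'$ be the coefficients of a pair, including the phases $\chi_\xi(t_0)$, and let $\Delta=\min(1,\ell\norm{\omega-\omega'})$. Call the pair \emph{relevant} if $\max(|a|,|a'|)>\tau$. We claim that
\begin{equation}\label{match}
\sum_{\text{relevant}}\Big(|a-a'|^2+\Delta^2(|a|^2+|a'|^2)\Big)\le Cr^2\alpha .
\end{equation}

Let $g(j)=\sum_{\text{relevant}}\big(a\,e(\inn{\omega,j})-a'e(\inn{\omega',j})\big)$, and let
\[
S=\sum_{\text{relevant}}\Big(k(\omega-\omega')|a-a'|^2+(1-k(\omega-\omega'))(|a|^2+|a'|^2)\Big).
\]
In both $\norm{g}_m^2$ and $\re\inn{g,f_\beta-f_{\beta'}}_m$, the terms within a single pair sum to $S$. There are three other contributions.
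\begin{itemize}
\item Positions in different pairs are more than $R/\ell$ apart, so the values of $k$ between one position and all other pairs sum to at most $C/R^2$. By Schur's test, cross terms contribute at most $CK^2\alpha/R^2$.
\item By (G1), crowded frequencies contribute at most $CKX^{-1/4}\alpha$.
\item The function $g$ has at most $4K^2s$ coefficients, so their $\ell_{4/3}$ norm is at most $CK^{3/2}s^{1/4}\sqrt\alpha$. By H\"older's inequality, the large sieve for $P^2$, and (G3), the frequencies that are not large contribute at most $CK^{3/2}X^{-1/24}\alpha$.
\end{itemize}
Each contribution is at most $r^2\alpha$. Cauchy--Schwarz and \eqref{close} now give $S\le Cr^2\alpha$. Since $1-k(\omega-\omega')\ge c\Delta^2$, claim \eqref{match} follows.

\emph{Step 3: doubling the window.} Take a class of members that pairwise satisfy \eqref{close}. We split it into classes that satisfy \eqref{close} at scale $2\ell$. Fix a member $\beta'$ of the class.

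Let $\rho$ be a probability density on $\T^3$, supported within $1/(200\ell)$ of zero, bounded by $CL$, and with Lipschitz constant $CL\ell$. Write $\check G(j)=\int G(\omega)e(\inn{\omega,j})\,d\omega$. Then $|\check\rho|\ge\frac12$ on $W_{2\ell}$. For a member $\beta$, let $f^\sharp_\beta$ be the isolated part of $f_{\Theta(\beta)}$, and define
\[
G=\sum_{\text{relevant}}\big(\Theta(a)\rho(\cdot-\omega)-\Theta(a')\rho(\cdot-\omega')\big),
\qquad\text{so that}\qquad
\check G(j)=\check\rho(j)\,(f^\sharp_\beta-f^\sharp_{\beta'})(t_j).
\]
By \eqref{match}, $\norm{G}_2\le Cr\sqrt{L\alpha}$. Let $B$ be the $2/\ell$-neighborhood of $\{\omega_\xi:|\beta'_\xi|\ge\tau/2\}$. It is common to the class and has measure at most $CK^2s/L$. Put $G_1=G1_B$ and $G_2=G-G_1$.

A pair contributes to $G_2$ only through its first term, and only if $|a|>\tau$ and either $|a'|<\tau/2$ or $\Delta=1$. Its summand in \eqref{match} is then at least $c\tau|\Theta(a)|$. Since $\alpha/\tau=\sqrt{s\alpha}=\sqrt d$, we obtain
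\[
\norm{G_1}_1\le CKr\sqrt d,\qquad \norm{G_2}_1\le Cr^2\sqrt d .
\]

Let $\eta=c/K^2$. Use Lemma \ref{mw} to split the class so that, uniformly on $W_{2\ell}$, $\check G_1$ is known within $1/100$ and $\check G_2$ is known within $\eta r$. This costs $K^Cr^2d\log X\log p$. In each subclass the functions $f^\sharp_\beta$ differ by at most $1/8$ on $W_{2\ell}$.

Pick one member of a subclass, and let $A\subseteq W_{2\ell}$ be the set where it has $|f^\sharp+w|>1/4$. By (G1) and (G2), $A$ has density at most $3K\alpha$. Outside $A$, the value $\Psi(t,f^\sharp_\beta(t))$ is the same for all members of the subclass. The operator $G_1\mapsto\check G_11_A$, from $L^2(B)$ to the $W_{2\ell}$-norm, has squared Hilbert--Schmidt norm at most $CK^3d/L$. By Sudakov's bound, a further split of cost $K^Cd$ makes $\check G_11_A$ known within $\eta r\sqrt\alpha$.

Two members of a final class have $\norm{(f^\sharp_\beta-f^\sharp_{\tilde\beta})1_A}_{W_{2\ell}}\le C\sqrt K\eta r\sqrt\alpha$. The Lipschitz bound for $\Psi$ and (G1) give $\norm{f_\beta-f_{\tilde\beta}}_{W_{2\ell}}\le r\sqrt\alpha/2$. This implies \eqref{close} at scale $2\ell$.

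\emph{Step 4: the first and last scales.} At $\ell_0$ we have $X\le K^C$. Apply Lemma \ref{mw} to $G=\sum\Theta(a)\rho(\cdot-\omega)$, summed over the isolated frequencies of $\beta$. It has $\norm{G}_1\le K^2\sqrt d$ and $\norm{G}_2\le CK\sqrt{L\alpha}$. At cost $K^Cd\log p$, this determines $f^\sharp_\beta$ uniformly within $\eta r$ on $W_{2\ell_0}$. As in Step 3, the resulting classes satisfy \eqref{close} at scale $2\ell_0$.

Now repeat Step 3. There are $O(\log p)$ scales and $\sum_\ell r^2\log X\le C$, so the total cost is $K^Cd\log p$. At $\ell_1$ no frequency is crowded and only equal frequencies are paired. So \eqref{match} gives $\norm{\Theta(\beta)-\Theta(\beta')}_2\le Cr\sqrt\alpha<\sqrt\alpha/K$, and every class is a singleton.
\end{proof}

\paragraph{Proof of Lemma \ref{peaks}:}
We construct a known equation of the type in Lemma \ref{count}, with a solution that determines $J_1(f_x)$ approximately.

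Let $K=C_1\varepsilon^{-2}$ for a large absolute $C_1$. We choose $Q$ large and then $\varepsilon_0$ small, so $K$ is as large as we like in terms of $Q$. The constants $C,c$ do not depend on $Q$.

If $d\le1$ then $J_1(f_x)=0$. If $\alpha>1$, Maurey's bound suffices. If $K\ge p$, the volume bound suffices. Since $\norm{x}_1^2\le p\norm{x}_2^2$, we may assume $d\le p\alpha$. Set $s=d/\alpha$ and $\tau=\sqrt{\alpha/s}$. The \emph{size} of a function or vector is its $2$-norm divided by $\sqrt\alpha$.

By induction on $\lceil\log_2d\rceil$, assume the lemma for all $d'\le d/2$ and all $\alpha$. After rescaling, it says the following for $\sigma\le\varepsilon_0$.
\begin{itemize}
\item[(IH)] If $\norm{b}_1\le h\sqrt{d'}$ and $\norm{b}_2\le\varrho$, then $J_h(f_b)$ is described within $\sigma\varrho$ at cost $\sigma^{-Q}d'\log p$. By the symmetry of the Fourier matrix, the same holds for $J_h(\widehat a)$ when a function $a$ has $\norm{a}_1\le h\sqrt{d'}$ and $\norm{a}_2\le\varrho$.
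\end{itemize}

\emph{Step 1: an approximate solution.} Let $\Theta(z)=\vartheta(|z|)z/|z|$. Here $\vartheta$ is smooth, vanishes on $[0,\tau]$, has slope $1$ on $[2\tau,\infty)$, and satisfies $0\le\vartheta'\le1$ and $|\vartheta''|\le C/\tau$. Then $\Theta$ is $1$-Lipschitz and $\Theta'$ is $C/\tau$-Lipschitz. Moreover $\Theta$ is the gradient of a convex function whose conjugate $U$ satisfies $\frac12|z|^2\le U(z)\le\frac12|z|^2+2\tau|z|$.

Fix a smooth $\lambda:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
\begin{gather*}
D(z,\zeta)=|J_1(\zeta)|^2\lambda(|z|/|\zeta|),\qquad \Gamma=-10\varepsilon^{-2}\nabla_zD,\\
H(z,\zeta)=J_1(\zeta)\big(1-\lambda(2|z|/|\zeta|)\big),
\end{gather*}
all equal to zero when $|\zeta|\le1$. The map $\Gamma$ vanishes for $|z|\le\frac12$ and is $K$-Lipschitz in each variable. Its $z$-derivative $\Gamma'$ is $K$-Lipschitz in $z$. The map $H$ vanishes for $|z|\le\frac14$, is $C$-Lipschitz, and satisfies $|H(z,\zeta)-J_1(\zeta)|^2\le D(z,\zeta)$.

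Let $y$ minimize $\sum_\xi U(y_\xi)+10\varepsilon^{-2}\E D(f_y,f_x)$. Since $D(\zeta,\zeta)=0$, the value at $x$ is at most $\frac52\alpha$. So $\varphi_0=f_y$ has size at most $\sqrt5$, and
\begin{equation}\label{anchor}
\norm{H(\varphi_0,f_x)-J_1(f_x)}_2\le\varepsilon\sqrt\alpha/2 .
\end{equation}
Optimality gives $y=\Theta(\beta_0)$, where $\beta_0$ is the Fourier transform of $\Gamma(\varphi_0,f_x)$.

The set $\{|\varphi_0|>\frac14\}$ has measure at most $80\alpha$. By Maurey's bound, at cost $K^Cd\log p$ there is a known $u$ such that $u-f_x$, restricted to this set, has size at most $K^{-21}$. From now on $\Gamma(\varphi)$ means $\Gamma(\varphi,u)$.

\emph{Step 2: states and moves.} Let $F$ denote the Fourier transform. A \emph{state} consists of $\varphi,\beta$, errors $a,b$, and known objects $v,w,\pi$ with
\begin{equation}\label{state}
\beta=F(\Gamma(\varphi)+a)+v,\qquad \varphi=f_{\Theta(\beta)+b}+w+\pi .
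\end{equation}
Step 1 gives a state with $\varphi=\varphi_0$, $\beta=\beta_0$, $b=v=w=\pi=0$, and $a$ of size at most $K^{-20}$. We will shrink the errors. The increments listed below are small enough in total that, throughout,
\begin{equation}\label{standing}
\norm{\pi}_\infty\le2K^{-2},\qquad \norm{\varphi-\pi-\varphi_0}_2\le K^{-2}\sqrt\alpha,\qquad \norm{\beta}_2\le CK\sqrt\alpha .
\end{equation}
In particular $|\{|\varphi|>\frac1{16}\}|\le C\alpha$, and at most $CK^2s$ entries of $\beta$ exceed $\tau/2$ in modulus.

Two moves preserve \eqref{state}. In the first, we remove a part $a_1$ from $a$ and add a known $g$ to $v$. Then $\beta$ changes by $g-\widehat{a_1}$, and we add $\Theta(\beta_{\rm old})-\Theta(\beta_{\rm new})$ to $b$. In the second, we remove a part $b_1$ from $b$, add a known $g$ to $w$ and a known $g'$ to $\pi$. Then $\varphi$ changes by $g+g'-f_{b_1}$, and we add $\Gamma(\varphi_{\rm old})-\Gamma(\varphi_{\rm new})$ to $a$. We use them as follows, for small $\rho$ and $\sigma$.
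\begin{itemize}
\item[(M0)] With $g=0$, the first move turns $a$ into a contribution to $b$ of no larger size.
\item[(M1)] Let $a_1$ have size at most $\rho$ and support of measure at most $\kappa\alpha$. Apply (IH) with $h=\sigma\rho\tau/K$ and $d'=K^2\kappa d/\sigma^2$. Then $g-\widehat{a_1}$ has size at most $2\rho$, and it is a vector bounded by $h$ plus a vector of size at most $\sigma\rho$. So removing $a_1$ adds size at most $C\sigma\rho$ to $b$.
\item[(M2)] Let $b_1$ have size at most $\rho$ and at most $\kappa s$ nonzero entries. Apply (IH) with $h=\sigma\rho$ and $d'=\kappa d/\sigma^2$. In the same way, removing $b_1$ changes $\varphi$ by size at most $2\rho$ and adds size at most $CK\sigma\rho$ to $a$.
\end{itemize}
Each of (M1) and (M2) costs at most $\sigma^{-Q-2}K^2\kappa\,d\log p$.

\emph{Step 3: halving the error.} After (M0), $a=0$, and $b$ has size at most $r=K^{-20}$ and at most $CK^2s$ nonzero entries. We show how to halve $r$ while keeping the other two properties.

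Let $h=K^{-3}$ and $\sigma=c_0K^{-1/2}$ for a small absolute $c_0$. We have $\norm{b}_1\le CKr\sqrt d$. By (IH) with $d'=CK^2r^2d/h^2$ and precision $\sigma/2$, there is a known $g$ such that $g-J_h(f_b)$ has size at most $\sigma r$, and $g$ lies in the set being covered. So the supports of $g$ and $J_h(f_b)$ have a union $B$ of measure at most $2r^2\alpha/h^2$.

Let $A=\{|\varphi|>\frac14\}$. Maurey's bound with $CK^6d$ terms gives a known $q$ such that $(q-f_b)1_{A\cup B}$ has size at most $r/K^2$. Make the second move with $b_1=b$ and $g'=\clip_h(q)$. Then $\varphi$ changes by
\[
\big(g-J_h(f_b)\big)+\big(\clip_h(q)-\clip_h(f_b)\big).
\]
The new $a$ vanishes outside $A\cup B$. It has size at most $r/K$ on $A\setminus B$, and at most $2K\sigma r$ on $B$. Apply (M1) to the part on $B$ and (M0) to the rest. The new $b$ is a difference of two values of $\Theta$, and has size at most $CK\sigma^2r+r/K\le r/2$. In this round $\pi$ changes by at most $h$ pointwise, $\varphi-\pi$ by size $2r$, and $\beta$ by size $Kr$.

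Put $\gamma=1/(20Q)$, and repeat until $r\le r_1:=K^{-1/\gamma^3}$. This takes at most $K$ rounds, so Maurey's bound costs $K^Cd\log p$ in total. The values of $d'$ sum to at most $K^{-30}d$, and every precision is at least $c\varepsilon$. So the calls to (IH) cost at most $(c\varepsilon)^{-Q}K^{-30}d\log p\le\frac14\varepsilon^{-Q}d\log p$.

\emph{Step 4: a linear solver with few known frequencies.} Step 3 pays for new frequencies in every round, so it cannot be continued. We switch to Newton rounds that reuse them. Round $k$ starts with $a=0$ and $b$ of size at most $r_k$, where $r_{k+1}=r_k^{1+\gamma}$.

Let $E$ be a fixed $C$-Lipschitz function of $|\varphi|$ with values in $[0,1]$, equal to $0$ below $\frac18$ and to $1$ above $\frac14$. View $E$, $\Gamma'=\Gamma'(\varphi)$ and $\Theta'=\Theta'(\beta)$ as real-linear multipliers, and define
\[
T=EF^*\Theta'F\,\Gamma' .
\]
For multipliers $m_1,m_2$ we have $\norm{m_1Fm_2}_\HS\le C\norm{m_1}_2\norm{m_2}_2$, and likewise for $F^*$. Hence $\norm{T}_\HS^2\le CK^4d$.

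We maintain a known diagonal matrix $W\succeq0$ on $\C^p=\R^{2p}$, with at most $n_*=\lceil K^7d\rceil$ nonzero entries and with $\tr W\le CK^2s$. In round $k$ we require
\begin{equation}\label{gram}
G:=(I-T)(I-T)^*+EF^*WFE\ \succeq\ \eta_k^2I,\qquad \eta_k=\frac{\mu_k}{2K},\quad \mu_k=r_k^{\gamma/2}.
\end{equation}

Let $G^\circ$ be this operator formed with the current state and the previous $W$, which is $0$ when $k=1$. Put $\eta_0=1$. Let $\Sigma=\{|\beta|>\tau\}$ and $Y=EF^*1_\Sigma$, so $\norm{Y}_\HS^2\le CK^2d$. Since $\norm{z}\le\norm{(I-T)^*z}+K\norm{Y^*z}$ for all $z$,
\[
S:=G^\circ+\mu_k^2YY^*\succeq2\eta_k^2I .
\]

We next bound the trace of $\mu_k^2Y^*S^{-1}Y$. Let $V$ be the span of the eigenvectors of $G^\circ$ with eigenvalue below $\eta_{k-1}^2/4$. Step 5 shows that in round $k-1$ the $2$-norms of the changes in $E$, $\Gamma'$ and $\Theta'$ are at most $C\sqrt{r_{k-1}\alpha}$, $CK\sqrt{r_{k-1}\alpha}$ and $C\sqrt{r_{k-1}s}$. So the block operator $[\,I-T,\ EF^*W^{1/2}\,]$ has changed by at most $CK^2\sqrt{r_{k-1}d}$ in Hilbert--Schmidt norm. By \eqref{gram} for round $k-1$, the adjoint of this change has norm at least $\eta_{k-1}/2$ on every unit vector of $V$. Therefore $\dim V\le CK^4r_{k-1}d/\eta_{k-1}^2$. For $k=1$, comparison with $I$ gives $\dim V\le CK^4d$.

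The matrix $\mu_k^2Y^*S^{-1}Y$ lies between $0$ and $I$. Adding $\eta_{k-1}^2/4$ times the projection onto $V$ to $S$ changes this matrix by rank at most $\dim V$. Thus
\[
\tr\big(\mu_k^2Y^*S^{-1}Y\big)\le\dim V+\frac{4\mu_k^2\norm{Y}_\HS^2}{\eta_{k-1}^2}\le n_k:=CK^62^{-k}d .
\]
Here we used $\mu_k^2/\mu_{k-1}^2=r_{k-1}^{\gamma^2}\le2^{-(k-1)}$ for $k\ge2$.

We now find a diagonal $Z\succeq0$ with at most $Cn_k$ nonzero entries, $\tr Z\le C|\Sigma|$, and $G^\circ+\mu_k^2YZY^*\succeq S/2$. If $n_k\le\frac12$, take $Z=0$. Otherwise, if $n_k\ge|\Sigma|$, take $Z=1_\Sigma$. In the remaining case, apply row selection to the matrix with $2|\Sigma|$ rows
\[
\big[\,\mu_kY^*S^{-1/2},\ \ \sqrt{n_k/(2|\Sigma|)}\;I\,\big].
\]
The first block gives the operator inequality. The second bounds each entry of $Z$ by $C|\Sigma|/n_k$, which gives the trace bound.

Round the entries of $Z$ up to integers and add $\mu_k^2Z$ to $W$. This gives \eqref{gram}. Since $\sum\mu_k^2\le1$ and $C\sum n_k\le n_*$, the stated bounds on $W$ hold. Describing all the matrices $Z$ costs $Cn_*\log p$.

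\emph{Step 5: the Newton round.} Write $r=r_k$, $\rho=r^{1-\gamma}$ and $h=\sqrt r$. By \eqref{gram}, there are $\omega$ and $o$ of size at most $r/\eta_k$ with
\[
(I-T)\omega-Eq=-Ef_b,\qquad q=F^*W^{1/2}o,
\]
and with $o$ supported where $W\ne0$. Put $\dot\beta=F\Gamma'\omega$ and $z=\Theta'\dot\beta-b$. Then $\omega=E(f_z+q)$, and $\omega,\dot\beta,z$ have size at most $\rho$.

Round the coordinates of $o$ independently and without bias to multiples of $r^3\sqrt{\alpha/n_*}$. Since $\norm{EF^*W^{1/2}}_\HS^2\le CK^2d$, some outcome gives a polynomial $\tilde q$ for which $E(\tilde q-q)$ has size at most $r^2$. Counting grid points in a ball shows that $\tilde q$ costs $Cn_*\log(1/r)$.

Add $\dot\beta$ to $\beta$, add $f_z+\clip_h(\tilde q)$ to $\varphi$, and add $\clip_h(\tilde q)$ to $\pi$. Then \eqref{state} holds with the new errors
\[
a=\Gamma(\varphi)+\Gamma'\omega-\Gamma(\varphi_{\rm new}),\qquad
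b=\Theta(\beta)+\Theta'\dot\beta-\Theta(\beta+\dot\beta).
\]
Let $B=\{|f_z|>h\}\cup\{E=1,\ |\tilde q|>h\}$. Its measure is at most $C\rho^2\alpha/h^2\le\sqrt r\,\alpha$. On $B$, the error $a$ has size at most $CK\rho$. Outside $B$ we have $|\varphi_{\rm new}-\varphi|\le2h$. There $a=0$ if $E<1$, while $\varphi_{\rm new}-\varphi=\omega+\tilde q-q$ if $E=1$. By Taylor's theorem, $a1_{B^c}$ has size at most $CK(r^2+h\rho)\le r^{1.4}$.

Similarly, at most $\sqrt r\,s$ entries of $\dot\beta$ exceed $h\tau$ in modulus. On them $b$ has size at most $2\rho$, and elsewhere it has size at most $Ch\rho\le r^{1.4}$.

Remove the two concentrated parts by (M1) and (M2), with $\kappa=\sqrt r$ and $\sigma=r^{3\gamma}$, and then apply (M0). Now $a=0$, and $b$ has size at most $CK\sigma\rho+2r^{1.4}\le r^{1+\gamma}$. The calls to (IH) cost at most $2K^2r^{0.3}d\log p$.

In this round, $\pi$ changes by at most $\sqrt r$ pointwise, while $\varphi-\pi$ and $\beta$ change by size at most $CK\rho\le\sqrt r$. These are the bounds used in Step 4. Together with those of Step 3, they give \eqref{standing}.

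Stop as soon as $r_k\le1/p$. The calls to (IH) in all Newton rounds cost at most $d\log p$. The numbers $\log(1/r_k)$ grow geometrically, so the polynomials $\tilde q$ cost at most $Cn_*\gamma^{-1}\log p\le K^8d\log p$ in total.

\emph{Step 6: conclusion.} The final $\beta$ belongs to the family of Lemma \ref{count}, with $K^2$ in place of $K$, with $w+\pi$ in place of $w$, and with the known map
\[
\Psi(t,z)=\Gamma\big(z+w(t)+\pi(t),u(t)\big)+f_v(t).
\]
So at cost $K^Cd\log p$ we know a vector $\tilde y$ within $\sqrt\alpha/K^2$ of $\Theta(\beta)$. By \eqref{anchor}, \eqref{standing} and the choice of $u$, the known function $H(f_{\tilde y}+w+\pi,u)$ is within $(\varepsilon/2+C/K)\sqrt\alpha\le\varepsilon\sqrt\alpha$ of $J_1(f_x)$.

The total cost is at most $(K^{C_0}+\frac14\varepsilon^{-Q})d\log p$, where $C_0$ is an absolute constant that does not depend on $Q$. Taking $Q=2C_0+1$ and $\varepsilon_0$ small closes the induction. \qed

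\medskip
We now return to Assumption \ref{A}. We may assume $s\le M_0$. For $z\in\C^\Lambda$, define the norm
\[
\norm{z}_*=\inf\big\{\norm{z_1}_2+s^{1/4}\norm{z_2}_4:z=z_1+z_2\big\}.
\]

\begin{lemma}\label{transfer}
There is an absolute constant $Q'$ such that, for $n\ge1$ and $\sigma\le\frac12$, the set $\{\widehat\psi:\norm{\psi}_2\le1,\ \norm{\psi}_1^2\le n/s\}$ has $\norm{\cdot}_*$-entropy at most $\sigma^{-Q'}n\log M_0$ at radius $\sigma$.
\end{lemma}
\begin{proof}
It suffices to obtain radius $C\sigma$ for $\sigma\le\varepsilon_0$. By the volume bound we may assume $\sigma\ge1/M_0$.

First consider a sequence $(\psi_j)_{0\le j<L}$ whose normalized norms obey the two bounds up to a constant. Put $P(\omega)=L^{-1}\sum_j\psi_je(-\omega j)$. Pad the sequence with zeros to a prime length $p\in[4L,8L]$. Apply Lemma \ref{peaks}, rescaled to the threshold $h=\sigma^2/\sqrt s$, so that $d=Cn/\sigma^4$. It describes $J_h$ of the vector $(P(k/p))_{k\in\Z_p}$ within $C\sigma$ in $\ell_2$, at cost $C\sigma^{-Q-4}n\log p$. The clipped part has $\ell_4$ norm at most $C\sqrt h$. So this vector is known within $C\sigma$ in $\norm{\cdot}_*$.

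Let $\lambda$ be the trapezoid equal to $1$ on $[0,L]$ and to $0$ outside $(-L,2L)$. Put $V(\omega)=p^{-1}\sum_j\lambda(j)e(-\omega j)$. Then
\[
P(\omega)=\sum_kP(k/p)V(\omega-k/p),\qquad |V(\omega)|\le C\big(1+L\operatorname{dist}(\omega,\Z)\big)^{-2}.
\]
For $1/L$-separated points $\omega_\xi$, the matrix $V(\omega_\xi-k/p)$ has bounded absolute row and column sums. It is therefore bounded on $\ell_2$ and $\ell_4$, and $(P(\omega_\xi))_\xi$ is also known within $C\sigma$. In case (a), take $L=q$ and $\omega_\xi=\xi/q$.

In case (b), take $L=CM_0^3$, draw $t_0,v\in\T^D$ uniformly, and set $\psi_j=\psi(t_0+jv)$ and $\omega_\xi=\inn{\xi,v}$. The points $t_0+jv$ are uniform and pairwise independent. So $\overline{\chi_\xi(t_0)}P(\omega_\xi)$ estimates $\widehat\psi(\xi)$ with mean square error at most $1/L$. For each $\psi$, the following hold together with probability at least $\frac12$: the $\omega_\xi$ are $1/L$-separated, the sequence obeys the norm bounds, and the total $\ell_2$ error is at most $\sigma$.

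Take a maximal $C\sigma$-separated family of vectors $\widehat\psi$, with $C$ large. Some $(t_0,v)$ works for half of them, and these have distinct descriptions. This bounds the size of the family.
\end{proof}

The next lemma gives each polynomial an envelope whose high levels have short descriptions. Let $H_k=2^{-k}\sqrt s$ and $h_k=8H_k$ for $0\le k\le k_*=\lceil\log_2\sqrt s\rceil$.

\begin{lemma}\label{envelope}
Let $\varepsilon\le c$. For each $k$ there is a countable family of tuples $(A_0,\dots,A_k)$ of disjoint subsets of $\Xc$, with lengths $\ell$ satisfying $\sum e^{-\ell}\le1$, such that the following holds. For every $\theta$ with $\norm{\theta}_2\le1$ and $\norm{\theta}_1\le\sqrt s$, there is a partition $A_0,\dots,A_{k_*}$ of $\Xc$ whose initial segments lie in these families. Their lengths $\ell_k$ and the function $B=\sum_kh_k1_{A_k}$ satisfy
\[
\E B^2\le C,\qquad \norm{(|f_\theta|-B)_+}_2\le C\varepsilon,\qquad \sum_kh_k^2\ell_k\le\varepsilon^{-C}s\log M_0 .
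\]
\end{lemma}
\begin{proof}
\emph{Successive approximations.} Let $\tau=s^{-1/2}$ and
\[
\Phi(z)=\tfrac12\sum_\xi\Big(|z_\xi|^2-\tau^2\log\big(1+|z_\xi|^2/\tau^2\big)\Big),\qquad
\nabla\Phi(z)_\xi=\frac{z_\xi|z_\xi|^2}{\tau^2+|z_\xi|^2}.
\]
The function $\Phi$ is convex and comparable to $\sum_\xi\min(|z_\xi|^2,|z_\xi|^4/\tau^2)$. Splitting the coordinates at $|z_\xi|=\tau$ gives $|\inn{z,\theta}|\le1+C\sqrt{\Phi(z)}$. So $U(z)=\Phi(z)-\re\inn{z,\theta}$ satisfies $U\ge\Phi/2-C$.

Start with $z_{-1}=0$. Let $\psi_k$ minimize
\[
U(z_{k-1}+\widehat\psi)+\tfrac12\varepsilon^2\norm{\psi}_2^2+H_k\norm{\psi}_1
\]
over $L^2(\Xc)$, and put $z_k=z_{k-1}+\widehat{\psi_k}$. Let $a_k^2$ be the sum of the last two terms at $\psi_k$. Comparison with $\psi=0$ gives $a_k^2\le U(z_{k-1})-U(z_k)$. Hence $\sum a_k^2\le C$ and $\Phi(z_k)\le C$. The optimality condition is $\varepsilon^2\psi_k=J_{H_k}(f_\theta-f_{\nabla\Phi(z_k)})$, so
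\begin{equation}\label{ideal}
\sum_k\norm{J_{H_k}(f_\theta-f_{\nabla\Phi(z_k)})}_2^2\le C\varepsilon^2 .
\end{equation}

\emph{Stability.} We claim that
\begin{equation}\label{stable}
\norm{\nabla\Phi(z+z')-\nabla\Phi(z)}_2\le C\norm{z'}_*\qquad\text{if }\Phi(z)\le C\text{ and }\norm{z'}_*\le1 .
\end{equation}
The map $\nabla\Phi$ is $C$-Lipschitz on $\ell_2$, which handles the $\ell_2$ part of $z'$. For the $\ell_4$ part $z''$, the squared change in coordinate $\xi$ is at most
\[
C|z''_\xi|^2\big(\min(1,|z_\xi|^2/\tau^2)+|z''_\xi|^2/\tau^2\big).
\]
Since $\sum_\xi\min(1,|z_\xi|^4/\tau^4)\le Cs$, these sum to at most $C\sqrt s\norm{z''}_4^2+Cs\norm{z''}_4^4$. This proves \eqref{stable}.

\emph{Descriptions.} Let $n_j=1+\lfloor a_j^2s/H_j^2\rfloor$ and $\bar a_j^2=n_jH_j^2/s$, so that $\sum\bar a_j^2\le C$. The function $\varepsilon\psi_j/(2\bar a_j)$ satisfies the hypotheses of Lemma \ref{transfer} with $n=n_j$.

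At stage $k$, record the integer $n_k$ with code length $n_k$. For every $j\le k$, apply Lemma \ref{transfer} to this multiple of $\psi_j$ with $\sigma=\varepsilon^22^{-(k-j)/Q'}$. All stages up to $k$ together have length at most
\[
\ell_k=\varepsilon^{-C}\log M_0\sum_{j\le k}2^{k-j}n_j .
\]
Since $H_k^2=4^{j-k}H_j^2$, we get $\sum_kh_k^2\ell_k\le\varepsilon^{-C}s\log M_0$. Stage $k$ determines a vector $\tilde z_k$ with
\[
\norm{\tilde z_k-z_k}_*\le2\varepsilon\sum_{j\le k}2^{-(k-j)/Q'}\bar a_j .
\]
The squares of these bounds sum to at most $C\varepsilon^2$. Put $g_k=f_{\nabla\Phi(\tilde z_k)}$ and $e_k=|J_{H_k}(f_\theta-g_k)|$. By \eqref{ideal} and \eqref{stable}, $\sum_k\norm{e_k}_2^2\le C\varepsilon^2$.

\emph{The partition.} Put $t$ in $A_k$ for the first $k<k_*$ with $|g_k(t)|\ge3H_k$, and in $A_{k_*}$ if there is none. On $A_k$ with $k<k_*$ we have $B\le4(|f_\theta|+e_k)$, and on $A_{k_*}$ we have $B\le8$. This gives $\E B^2\le C$. On $A_k$ with $k\ge1$ we have $|f_\theta|\le4H_{k-1}+e_{k-1}=B+e_{k-1}$. On $A_0$ we have $|f_\theta|\le\sqrt s\le B$. This gives the remaining bound.
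\end{proof}

\paragraph{Proof of Theorem \ref{main}:}
It suffices to prove the constant $1-C\varepsilon$ for $\varepsilon\le c$. For $\norm{\theta}_2=1$ and $\norm{\theta}_1\le\sqrt s$, take the envelope $B$ of Lemma \ref{envelope} and set $q_\theta=\min(|f_\theta|,B)^2$. Then $q_\theta\le|f_\theta|^2\le s$ and $1-C\varepsilon\le\E q_\theta\le1$.

Draw an independent second sample $t'_1,\dots,t'_N$. For each fixed $\theta$, Chebyshev's inequality shows that its mean of $q_\theta$ is at least $\E q_\theta-\varepsilon$ with probability at least $\frac12$. So it is enough to show that, with probability at least $1-\delta/2$,
\begin{equation}\label{sym}
\sum_n\big(q_\theta(t'_n)-q_\theta(t_n)\big)\le C\varepsilon N\qquad\text{for all such }\theta .
\end{equation}

Let $u=\log(C/\delta)$, and let $m_k$ be the number of the $2N$ points that lie in $A_k$. For a fixed set, $\E e^{m_k}\le e^{4N|A_k|}$. By a union bound, except with probability $2e^{-u}$, all tuples of Lemma \ref{envelope} satisfy $m_k\le4N|A_k|+\ell_k+k+u$. On this event,
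\begin{equation}\label{mass}
\sum_kh_k^2m_k\le CN\qquad\text{for every }\theta .
\end{equation}
Condition on the unordered pairs $\{t_n,t'_n\}$, which determine this event. Only independent fair swaps remain random.

Given $\theta$, run the updates \eqref{update} with $a=\sqrt s$ and $\nu$ uniform on $\Lambda$. Use stages $k=0,1,\dots,k_*$, without restarting between them. Stage $k$ makes updates at sample points in $A_k$, with $h=\varepsilon h_k$, until the model $\tilde f_k$ is within $\varepsilon h_k$ of $f_\theta$ at all of them. The initial relative entropy is at most $\log(4M_0)$. So the numbers $n_k$ of updates satisfy
\begin{equation}\label{budget}
\sum_kh_k^2n_k\le C\varepsilon^{-2}s\log M_0 .
\end{equation}
Let $\tilde q_k=1_{A_k}\min(|\tilde f_k|,h_k)^2$. At sample points in $A_k$ we have $|q_\theta-\tilde q_k|\le2\varepsilon h_k^2$. By \eqref{mass}, replacing $q_\theta$ by $\sum_k\tilde q_k$ changes the left side of \eqref{sym} by at most $C\varepsilon N$.

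The updates commute. So $\tilde q_k$ is determined by $(A_0,\dots,A_k)$ and, for each $j\le k$, a multiset of $n_j$ updates from $4m_j$ possibilities. Give such a multiset the weight $(1-\varepsilon^2)^{4m_j}\varepsilon^{2n_j}$. These weights sum to one over all multisets. Hoeffding's inequality for the swaps and a weighted union bound show that, except with probability $2e^{-u}$, for all $k$ and $\theta$,
\begin{gather*}
\sum_n\big(\tilde q_k(t'_n)-\tilde q_k(t_n)\big)\le h_k^2\sqrt{2m_kL_k},\\
L_k=\ell_k+k+u+\sum_{j\le k}\big(8\varepsilon^2m_j+2n_j\log(1/\varepsilon)\big).
\end{gather*}
The $h_k$ decrease geometrically. So Lemma \ref{envelope}, \eqref{mass} and \eqref{budget} give
\[
\sum_kh_k^2L_k\le C\varepsilon^2N+\varepsilon^{-C}s\log(M_0/\delta)\le C\varepsilon^2N .
\]
By Cauchy--Schwarz and \eqref{mass}, $\sum_kh_k^2\sqrt{m_kL_k}\le C\varepsilon N$. This proves \eqref{sym}. \qed

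\paragraph{Proof of Corollary \ref{bp}:}
By Theorem \ref{main}, the sample is $(16s,\frac14)$-strongly convex. So every $z$ satisfies
\[
\norm{z}_2\le\frac{\norm{z}_1}{4\sqrt s}+2\norm{f_z}_N .
\]
Take $z=\widehat\theta-\theta^\star$, and let $\Delta$ be the minimum in the statement. Feasibility gives $\norm{f_z}_N\le2\eta$. The inequality $\norm{\widehat\theta}_1\le\norm{\theta^\star}_1$ gives $\norm{z}_1\le2\sqrt s\norm{z}_2+2\Delta$. Substitute and rearrange. \qed

\paragraph{Proof of Corollary \ref{greedy}:}
By Theorem \ref{main}, the sample is $(18s,\frac12)$-strongly convex. In any iteration $r$ vanishes on $I$. Write $g=|r_{\xi^+}|$ and $m=|\theta_{\xi^-}|$. Giving $\xi^+$ the coefficient $r_{\xi^+}/2$ and deleting $\xi^-$ lowers $\widehat R$ by at least $g^2/2-2m^2$, because $|\chi_\xi|=1$.

Let $\bar\theta$ be $s$-sparse, and let $b$ be the norm of its part outside $I$. At least $16s$ elements of $I$ lie outside its support. Hence
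\[
\widehat R(\bar\theta)-\widehat R(\theta)\ge-2\sqrt s\,gb+\tfrac12\big(b^2+16sm^2\big)\ge-4s\big(g^2/2-2m^2\big).
\]
So each iteration multiplies a positive excess $\widehat R(\theta)-\widehat R(\bar\theta)$ by at most $1-1/(4s)$. This proves the first claim.

For the second, let $z=\widehat\theta-\theta^\star$. With probability at least $1-\delta$,
\[
\max_\xi\Big|\frac1N\sum_n\nu_n\overline{\chi_\xi(t_n)}\Big|\le\lambda:=C\sigma\sqrt{\frac{\log(M_0/\delta)}N}.
\]
The first claim then gives $\frac12\norm{z}_2^2\le\norm{f_z}_N^2\le2\lambda\sqrt{18s}\,\norm{z}_2+\eta$. Therefore $R(\widehat\theta)-R(\theta^\star)=\norm{z}_2^2\le Cs\lambda^2+4\eta$. \qed

\end{document}
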